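\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\SL}{\mathcal{SL}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[The Price of Avoiding Deep Contradictions]{The Price of Avoiding Deep Contradictions in Depth-bounded Belief Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Depth-bounded Belief functions approximate probability along trees of cases which must be free of deep contradictions: every impossible case has to be refutable without further branching. We determine what this requirement costs when the initial information is a single satisfiable sentence with $M$ models. If branching on arbitrary sentences is allowed, a task which takes $N$ cases needs depth $\lceil\log_2N\rceil$ without the requirement, and depth $\log_2\min(N,M)+N/M+O(1)$ with it. We find the latter depth to within one, and show that the exponential gap occurs. If branching is confined to subsentences of the information, it is PSPACE-complete to decide whether the uniform probability on its models can be reached in the limit, and PSPACE-hard to tell error $0$ from error close to $1$.
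\end{abstract}

\maketitle

\section{Introduction and motivation}

An agent who reasons by cases has to entertain hypotheses before she knows whether they are compatible with her information. In deduction this is harmless, since a case which turns out to be impossible is discarded. It is less harmless if she also attaches weights to the cases, for she may then find that she has been placing belief on a contradiction.

\begin{example}\label{ex:panel}
A panel has four switches, and $z_i$ says that the $i$th is on. The agent is told, of fifteen configurations, that they do not obtain. Her information is the conjunction $\Lambda$ of all the clauses
\[
(\pm z_1\vee\pm z_2)\vee(\pm z_3\vee\pm z_4)
\]
except the one whose four literals are negative. So all the switches are on. To find this out, she might start by distinguishing the cases $z_1$ and $\neg z_1$. The second is impossible, but no clause is violated in it and no clause forces the position of another switch. Until she has made further case distinctions, nothing tells her to give it weight zero.
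\end{example}

The Depth-bounded Boolean logics of \cite{DFG,DA} make this situation precise. Their basic consequence relation $\vdash_0$ captures what follows without any case distinction, and $\vdash_k$ allows $k$ nested ones. A \emph{deep contradiction} is a sentence which, like $\Lambda\wedge\neg z_1$, is unsatisfiable but cannot be refuted by $\vdash_0$.

Baldi and Hosni \cite{BH} build an approximation of probability on these logics. Starting from her information $\gamma$, the agent grows a tree of cases, one level at a time, and distributes a unit of mass over its leaves. Her $k$-depth belief $B_k(\f)$ is the mass of those leaves at stage $k$ from which $\f$ follows by $\vdash_0$. To ensure that mass never has to be withdrawn, the trees are required to contain no deep contradictions. This is presented in \cite{BH} as a simplifying assumption. It costs nothing in the approximation theorem of that paper, where the agent starts with no information and every case considered is possible. The results which allow for initial information assume that suitable trees are given.

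This paper asks what it takes to have such trees. \emph{How much deeper must an agent reason, if she may never entertain a deep contradiction? And can she always reach a probability in this way?}

The answer to the first question depends on a quantity which plays no role in the underlying logics: the number $M$ of models of $\gamma$. If there are no deep contradictions, only satisfiable cases are worth splitting. The cases at any one depth are mutually exclusive, so at most $M$ of them are satisfiable. Thus the models act like the processors of a parallel machine, each of which allows one case distinction per level. There is no evident reason why they should all be usable, because the difficult part of an argument may lie among the impossible cases, where there are no models. We show that they are nevertheless usable, with a loss of at most one level. One consequence is that ignorance about irrelevant matters can shorten the agent's reasoning exponentially.

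That construction uses the freedom, granted in \cite[Definition 1]{BH}, to branch on any sentence. The algorithms of \cite{BH} branch only on subsentences of the information. Under this restriction the answer to the second question is negative, and recognising the favourable cases is PSPACE-complete.

\subsection{Plan of the paper and summary of contributions}
Section \ref{sec:trees} recalls the framework and singles out the \emph{coherent} trees, on which every mass function yields probabilistic beliefs about the sentences of interest. Section \ref{sec:depth} deals with arbitrary branching, and Section \ref{sec:analytic} with branching on subsentences. Section \ref{sec:conclusions} concludes. Throughout, the language is finite and the initial information is either empty or one satisfiable sentence.

Let $N$ be the least number of leaves of a coherent tree. Theorem \ref{thm:law} shows that, with arbitrary branching, the least depth of a coherent tree without deep contradictions is either
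\begin{equation}\label{eq:D}
D(N,M)=\min\Big\{k\geq0 \;\Big|\; 1+\sum_{0\leq j<k}\min(2^j,M)\geq N\Big\}
\end{equation}
or $D(N,M)+1$. Both values occur. Theorem \ref{thm:worst} shows that every nonempty set of valuations of $n$ variables has a description, of length $O(n2^n)$, for which $N$ takes its largest possible value $2^n$. In particular, one can have $\gamma\vdash_n\f$ while $B_k(\f)=0$ for all $k<2^n-1$, whatever the agent does. Theorem \ref{thm:error} gives the least error attainable at each depth, for any probability whose support is the set of models of $\gamma$. Theorems \ref{thm:gap} and \ref{thm:pspace} contain the complexity results for branching on subsentences.

Depth-bounded Belief functions originate in \cite{BH20,BDH}, and we use the version of \cite{BH}. The only earlier bound we know on the depth of convergence without deep contradictions is the bound $n$ for empty information \cite[proof of Theorem 1]{BH}. Trading the size of a proof for logarithmic depth is a familiar idea, see Spira \cite{Spira} and Pudl\'ak and Buss \cite{PB}, and Lemma \ref{lem:chain} is a version of it for $\vdash_0$. The form of \eqref{eq:D} recalls Brent's scheduling bound \cite{Brent}. The new step is to send the models to prescribed places in the tree while keeping the impossible cases refutable by $\vdash_0$.

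The closest relatives of Section \ref{sec:analytic} are backtrack-free search \cite{Freuder} and unit-refutation completeness \cite{delVal}. In our terms, the latter asks that \emph{every} way of branching on variables avoid deep contradictions, and it is coNP-complete \cite{CKV,GK}. We ask whether \emph{some} way does. Liberatore \cite{Lib} proves hardness results on the size of optimal search trees, and our reduction uses a device which appears there. Chen, Saffidine and Schwering \cite{CSS} prove PSPACE-completeness for a logic of limited belief when a bound on case distinctions is part of the input. Our problem has no such bound, and it becomes trivial if deep contradictions are allowed.

\section{Safe trees and coherent trees}\label{sec:trees}

Let $\lang$ be a finite nonempty set of variables, and $\SL$ the set of sentences built from it with $\neg,\wedge,\vee$. We use $\bot$ only to mark a contradiction, and not inside sentences. The set of subsentences of $\f$ is $S(\f)$. A \emph{world} is a classical valuation $w$, and $a_w$ is the conjunction of the literals true in $w$. Iterated conjunctions and disjunctions are bracketed to the left, and are omitted if empty. We identify a probability function on $\SL$ with the corresponding distribution on worlds.

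We write $\Gamma\vdash_0\f$, and say that $\Gamma$ \emph{derives} $\f$, if $\f$ can be obtained from $\Gamma$ by the following rules, together with their variants for the other conjunct or disjunct:
\[
\begin{array}{lll}
\f,\p\,/\,\f\wedge\p & \f\wedge\p\,/\,\f & \f\,/\,\neg\neg\f\\
\neg\f\,/\,\neg(\f\wedge\p) & \neg(\f\wedge\p),\f\,/\,\neg\p\qquad & \neg\neg\f\,/\,\f\\
\f\,/\,\f\vee\p & \f\vee\p,\neg\f\,/\,\p & \f,\neg\f\,/\,\bot\\
\neg\f,\neg\p\,/\,\neg(\f\vee\p)\qquad & \neg(\f\vee\p)\,/\,\neg\f & \bot\,/\,\f.
\end{array}
\]
We say that $\Gamma$ \emph{decides} $\f$ if it derives $\f$ or $\neg\f$, and that it is \emph{refuted} if it derives $\bot$. By induction on sentences, $a_w$ decides every sentence in accordance with $w$. For $k>0$, $\Gamma\vdash_k\f$ means that $\Gamma,\beta\vdash_{k-1}\f$ and $\Gamma,\neg\beta\vdash_{k-1}\f$ for some subsentence $\beta$ of $\Gamma\cup\{\f\}$.

Underivability will be proved through the non-deterministic semantics of $\vdash_0$, see \cite{DA}.

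\begin{definition}\label{def:state}
Let $S\subseteq\SL$ be closed under subsentences. A \emph{state} on $S$ is a map $u\colon S\to\{0,\frac12,1\}$ such that:
\begin{itemize}
\item $u(\neg\f)=1-u(\f)$;
\item a disjunction has value $1$ if one disjunct has value $1$, has the value of the other disjunct if one has value $0$, and has value $\frac12$ or $1$ if both have value $\frac12$;
\item the same holds for conjunctions, with $0$ and $1$ exchanged.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:state}
\begin{enumerate}[(a)]
\item A state on $S$ extends to a state on $\SL$ in which a disjunction outside $S$ has value $1$ only if one of its disjuncts does.
\item If a state on $\SL$ gives value $1$ to all of $\Gamma$, then $\Gamma$ is not refuted, and every sentence it derives has value $1$.
\item If $\alpha$ is not refuted, let $u_\alpha(\f)$ be $1$ if $\alpha\vdash_0\f$, $0$ if $\alpha\vdash_0\neg\f$, and $\frac12$ otherwise. Then $u_\alpha$ is a state on $\SL$.
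\end{enumerate}
\end{lemma}
\begin{proof}
For (a), proceed by recursion and choose $\frac12$ whenever there is a choice. For (b), the rules not involving $\bot$ preserve the value $1$, and $\f,\neg\f$ cannot both have it. For (c), the double negation rules give the condition on negation. If $\f$ is derived, so is $\f\vee\p$. If $\neg\f$ is derived, then $\f\vee\p$ is derived exactly when $\p$ is, and $\neg(\f\vee\p)$ exactly when $\neg\p$ is. If $\neg(\f\vee\p)$ is derived, both disjuncts are decided. Conjunction is dual.
\end{proof}

From now on $\gamma$ is a satisfiable sentence or the empty information $*$, which is true in every world and is dropped from premises and conjunctions. We write $W$ for its set of models and $M=|W|$.

A \emph{tree} is obtained from the root $\gamma$ by finitely many branchings. Branching a node $\alpha$ on a sentence $\beta$ gives it the left child $\alpha\wedge\beta$ and the right child $\alpha\wedge\neg\beta$. Each $w\in W$ satisfies exactly one leaf, which we call the leaf of $w$. A \emph{mass function} is a probability distribution $m$ on the leaves which vanishes on the refuted ones. It determines
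\[
B(\f)=\sum_{\alpha\,\vdash_0\,\f}m(\alpha),\qquad Pl(\f)=\sum_{\alpha\,\nvdash_0\,\neg\f}m(\alpha).
\]

\begin{definition}\label{def:dbm}
A tree is \emph{safe} if each of its nodes is satisfiable or refuted. A \emph{DBM-sequence} (depth-bounded mass sequence) based on $\gamma$ is a sequence $(T_k,m_k)_{k\geq0}$ of safe trees with mass functions, such that:
\begin{itemize}
\item $T_0$ is the root, and $T_{k+1}$ comes from $T_k$ by branching one or more nodes of depth $k$;
\item the mass of a branched leaf is shared between its children, and the other leaves keep their mass.
\end{itemize}
We write $B_k$ for the function $B$ determined by $m_k$.
\end{definition}

This is the notion of \cite{BH} with support $\{\gamma\}$. There the condition on deep contradictions is imposed on the leaves of each $T_k$. This comes to the same thing, since every node is a leaf at some stage.

Every safe tree with a mass function occurs in a DBM-sequence. Its truncations give the earlier terms. The later terms can be obtained, without changing $B$, by repeatedly branching a deepest leaf on a sentence which it decides. (The one-node tree $*$ decides nothing, and is continued by branching on a variable.)

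Let now $\Pi$ be a finite nonempty set of sentences of interest. For $w\in W$, let $\pi_w$ be the conjunction, over $\f\in\Pi$ in a fixed order, of whichever of $\f,\neg\f$ is true in $w$. We call these sentences \emph{profiles}. They are the complete answers about $\Pi$ which are compatible with $\gamma$.

\begin{definition}
A tree is \emph{$\Pi$-closed} if every leaf decides every member of $\Pi$. It is \emph{$\Pi$-coherent} if every leaf derives a profile. We denote by
\begin{itemize}
\item $N(\gamma,\Pi)$ the least number of leaves of a $\Pi$-coherent tree;
\item $d(\gamma,\Pi)$ the least depth of a $\Pi$-coherent tree;
\item $s(\gamma,\Pi)$ the least depth of a safe $\Pi$-coherent tree.
\end{itemize}
\end{definition}

If $\f$ follows classically from $\gamma$, a $\{\f\}$-coherent tree is just a proof of $\f$ by cases. Branching on all the variables always gives a coherent tree, since a leaf which derives $a_w$ with $w\notin W$ is refuted. So $N(\gamma,\Pi)\leq2^{|\lang|}$. Note also that an $\lang$-closed tree is $\Pi$-closed for every $\Pi$. The next proposition explains the terminology.

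\begin{proposition}\label{prop:coherent}
\begin{enumerate}[(a)]
\item A tree is $\Pi$-coherent if and only if for each mass function on it there is a probability $P$ with $P(W)=1$ and $B=Pl=P$ on $\Pi$.
\item On a $\Pi$-closed tree, every probability $P$ with $P(W)=1$ is obtained in this way by letting $m(\alpha)=P(\alpha)$.
\item A safe tree is $\Pi$-coherent if and only if it is $\Pi$-closed.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If the tree is coherent, obtain $P$ by moving the mass of each leaf to a model whose profile it derives. Conversely, put all the mass on an unrefuted leaf $\alpha$. Then $B=Pl$ says that $\alpha$ decides each member of $\Pi$, and any world of positive probability is a model which agrees with these decisions. Refuted leaves derive every profile.

(b) The leaves partition $W$, and $w\in W$ satisfies $\f\in\Pi$ exactly when its leaf derives $\f$.

(c) Coherent trees are closed. In a safe closed tree an unrefuted leaf has a model $w$, and by soundness it derives $\pi_w$.
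\end{proof}

So $s(\gamma,\Pi)$ is the first stage at which a DBM-sequence can be $\Pi$-closed, and $d(\gamma,\Pi)$ is the depth at which the same guarantee of coherence is available when deep contradictions are tolerated.

\section{Approximating probability without deep contradictions}\label{sec:depth}

In this section any sentence may be used for branching. We first show that the shape of a proof by cases can then be chosen freely.

A \emph{shape} is an unlabelled binary tree $U$, with leaves numbered $1,\dots,N$ from left to right. Given sentences $\chi_1,\dots,\chi_{N-1}$, let $U[\chi]$ be the tree of shape $U$, rooted in $\gamma$, in which the lowest common ancestor of leaves $i$ and $i+1$ is branched on $\chi_i$. It is a binary search tree, so that:
\begin{enumerate}
\item[(S1)] leaf $i$ derives $\gamma$, $\neg\chi_{i-1}$ and $\chi_i$;
\item[(S2)] a model of $\gamma$ which satisfies $\chi_i$ exactly for $i\geq j$ satisfies leaf $j$.
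\end{enumerate}
Here and below, sentences whose index is out of range are omitted.

\begin{lemma}\label{lem:chain}
Let $T$ be a tree with leaves $\alpha_1,\dots,\alpha_N$, from left to right. There are sentences $\theta_1,\dots,\theta_{N-1}$ such that
\[
\gamma,\neg\theta_{i-1},\theta_i\vdash_0\alpha_i\qquad(1\leq i\leq N).
\]
Hence, for every shape $U$ with $N$ leaves, leaf $i$ of $U[\theta]$ derives $\alpha_i$.
\end{lemma}
\begin{proof}
We show by induction that $\neg\theta_{i-1},\theta_i$ can be made to derive all the hypotheses on the $i$th branch. For $N=1$ there is nothing to prove. Otherwise let the root be branched on $\beta$, and let $\theta'_1,\dots,\theta'_{l-1}$ and $\theta''_1,\dots,\theta''_{h-1}$ be the sequences for the left and right subtrees, where $l+h=N$. Take the sequence
\[
\beta\wedge\theta'_1,\ \dots,\ \beta\wedge\theta'_{l-1},\quad\beta,\quad\beta\vee\theta''_1,\ \dots,\ \beta\vee\theta''_{h-1}.
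\]
Let $i\leq l$. Then $\theta_i$ yields $\beta$, and also $\theta'_i$ if $i<l$. If $i>1$, then $\beta$ and $\neg\theta_{i-1}$ yield $\neg\theta'_{i-1}$. Let $i=l+j$ with $j\geq1$. Then $\neg\theta_{i-1}$ yields $\neg\beta$, and also $\neg\theta''_{j-1}$ if $j>1$. If $j<h$, then $\neg\beta$ and $\theta_i$ yield $\theta''_j$. In both cases the induction hypothesis applies.
\end{proof}

Recall the function $D$ from \eqref{eq:D}. With $\mu=\lceil\log_2M\rceil$, it equals $\lceil\log_2N\rceil$ if $N\leq2^\mu$, and $\mu+\lceil(N-2^\mu)/M\rceil$ otherwise. In particular
\[
D(N,M)=\log_2\min(N,M)+N/M+O(1),
\]
with an absolute constant. This brings us to the main result of the section.

\begin{theorem}\label{thm:law}
Let $\gamma$ have $M\geq1$ models, let $\Pi$ be finite and nonempty, and let $N=N(\gamma,\Pi)$. With branching on arbitrary sentences,
\[
d(\gamma,\Pi)=\lceil\log_2N\rceil\qquad\text{and}\qquad D(N,M)\leq s(\gamma,\Pi)\leq D(N,M)+1.
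\]
\end{theorem}
\begin{proof}
A tree of depth $k$ has at most $2^k$ leaves. Together with Lemma \ref{lem:chain}, applied to a balanced shape, this gives the value of $d$.

For the lower bound on $s$, take a safe coherent tree of depth $k$ and delete everything below its refuted nodes. The result is still coherent, and all its internal nodes are satisfiable. Distinct nodes of the same depth have no common model, so there are at most $\min(2^j,M)$ internal nodes of depth $j$. The number of leaves exceeds the number of internal nodes by one. Therefore
\begin{equation}\label{eq:count}
N\ \leq\ \text{number of leaves}\ \leq\ 1+\sum_{j<k}\min(2^j,M).
\end{equation}

For the upper bound let $k=D(N,M)$. If $N=1$ the root alone will do, so assume $N>1$. We choose a shape, divide the models among some of its leaves, and then find branching sentences which send them there.

\emph{The shape.} Put $M$ tokens on the root. A node of depth less than $k$ which holds $t\geq1$ tokens gets two children, holding $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ tokens. All other nodes are leaves. A node of depth $j$ holds $\lfloor M/2^j\rfloor$ or $\lceil M/2^j\rceil$ tokens, so exactly $\min(2^j,M)$ nodes of depth $j\leq k$ hold at least one. The resulting shape $U$ thus has
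\[
N'=1+\sum_{j<k}\min(2^j,M)\geq N
\]
leaves. Let $R\subseteq\{1,\dots,N'\}$ index the leaves which hold tokens. Then $|R|=\min(2^k,M)$, and every internal node is an ancestor of a leaf in $R$.

\emph{The division of the models.} There are at most $M$ profiles. There are also at most $N\leq2^k$ of them, because in a coherent tree models with different profiles have different leaves. We can therefore choose distinct models $w_j$, for $j\in R$, and a set $R_0\subseteq R$, so that each profile is $\pi_{w_j}$ for exactly one $j\in R_0$. Put
\[
\nu=\bigwedge_{j\in R\setminus R_0}\neg a_{w_j},\qquad
\delta_j=\begin{cases}\pi_{w_j}\wedge\nu&\text{if }j\in R_0,\\ a_{w_j}&\text{if }j\in R\setminus R_0,\end{cases}
\qquad\eta=\bigwedge_{j\in R}\neg\delta_j.
\]
Each model of $\gamma$ satisfies exactly one $\delta_j$, and $w_j$ satisfies $\delta_j$. Each $\delta_j$ derives a profile. Moreover $\eta$ derives the negation of every profile. Indeed, it derives $\nu$, and $\nu$ together with $\neg(\pi_{w_j}\wedge\nu)$ yields $\neg\pi_{w_j}$.

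\emph{The branching sentences.} Branching a leaf preserves coherence, so there is a coherent tree with exactly $N'$ leaves. Let $\theta_1,\dots,\theta_{N'-1}$ be given for it by Lemma \ref{lem:chain}. Since $\gamma,\neg\theta_{i-1},\theta_i$ derive a profile,
\begin{equation}\label{eq:refute}
\gamma,\eta,\neg\theta_{i-1},\theta_i\vdash_0\bot\qquad(1\leq i\leq N').
\end{equation}
Define
\[
\chi_i=(\eta\wedge\theta_i)\vee\bigvee_{j\in R,\ j\leq i}\delta_j\qquad(1\leq i<N').
\]
Let $\lambda_1,\dots,\lambda_{N'}$ be the leaves of $U[\chi]$. Let $T$ be obtained from $U[\chi]$ by branching $\lambda_j$ on $\delta_j$, for each $j\in R$. Its depth is $k+1$.

A model of $\gamma$ which satisfies $\delta_j$ falsifies $\eta$, so it satisfies $\chi_i$ exactly for $i\geq j$. By (S2), $w_j$ satisfies $\lambda_j\wedge\delta_j$. Hence these leaves of $T$ are satisfiable, and so are all the internal nodes of $T$. Each of these leaves derives a profile.

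It remains to show that the other leaves are refuted. Such a leaf is $\lambda_i$ with $i\notin R$, or $\lambda_i\wedge\neg\delta_i$ with $i\in R$. We argue from it by (S1). If $i>1$, from $\neg\chi_{i-1}$ we get $\neg(\eta\wedge\theta_{i-1})$, and $\neg\delta_j$ for all $j\in R$ with $j<i$. So in all cases we have $\neg\delta_j$ for all $j\in R$ with $j\leq i$. If $i<N'$, then $\chi_i$ now yields $\eta$ and $\theta_i$. If $i=N'$, we have all the conjuncts of $\eta$, and hence $\eta$. Finally, if $i>1$, then $\eta$ and $\neg(\eta\wedge\theta_{i-1})$ yield $\neg\theta_{i-1}$. By \eqref{eq:refute} the leaf is refuted. Thus $T$ is safe and coherent.
\end{proof}

Theorem \ref{thm:law} separates $s$ from $d$ only when $N$ is much larger than $M$. To see that this happens, we need a lower bound on the number of cases which holds for arbitrary branching sentences.

Suppose that $\lang$ contains $p_1,\dots,p_n$. For $b\in\{0,1\}^n$, let $t_b$ be the conjunction of the $n$ literals describing $b$, and $c_b$ the disjunction of their complements. For nonempty $V\subseteq\{0,1\}^n$ put
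\[
\kappa_b=\neg t_b\vee c_b,\qquad\gamma_V=\bigwedge_{b\notin V}\kappa_b,
\]
with $\gamma_V=*$ if $V=\{0,1\}^n$. Both disjuncts of $\kappa_b$ say that $b$ does not obtain. So $\gamma_V$ says that $(p_1,\dots,p_n)\in V$, and it has length $O(n2^n)$.

For a world $w$, define $v_w\colon\SL\to\{0,1\}$ from the values of the variables in $w$ by the classical recursion, with the exception that $v_w(\kappa_b)=1$ for all $b\notin V$. If $w$ is a model of $\gamma_V$, then $v_w$ is just $w$. In any case $v_w$ respects $\wedge$ and $\neg$. So it gives value $1$ to $\gamma_V$, and to exactly one leaf of any tree rooted in $\gamma_V$, which we call the leaf of $v_w$. These maps play the role of a fooling set in communication complexity.

\begin{lemma}\label{lem:fool}
If $w,w'$ differ on $p_i$, where $i\leq n$, and $v_w(\alpha)=v_{w'}(\alpha)=1$, then $\alpha$ does not decide $p_i$.
\end{lemma}
\begin{proof}
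We check that $u=(v_w+v_{w'})/2$ is a state. Consider first $\kappa_b$ with $b\notin V$, so that $u(\kappa_b)=1$. Its disjuncts have $n$ occurrences of variables each, and so contain no $\kappa_{b'}$. They are therefore evaluated classically. At most one of $w,w'$ extends $b$, so neither disjunct has value $0$ under $u$, and Definition \ref{def:state} is satisfied.

Any other disjunction obeys the classical table under both maps. If one disjunct is $1$ under both, so is the disjunction. If one is $0$ under both, the disjunction agrees with the other under both. If a disjunct is $1$ under one map, the value of the disjunction under $u$ is not $0$. Conjunctions are dual, and negations are clear.

Since $u(\alpha)=1$ and $u(p_i)=\frac12$, Lemma \ref{lem:state}(b) applies.
\end{proof}

\begin{theorem}\label{thm:worst}
Let $\lang=\{p_1,\dots,p_n\}$ and let $V$ be any set of $M\geq1$ worlds. Then $N(\gamma_V,\lang)=2^n$. Consequently the largest value of $s(\gamma,\lang)$, over all $\gamma$ whose set of models is $V$, is $D(2^n,M)$ or $D(2^n,M)+1$. In particular it is
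\[
\log_2M+2^n/M+O(1).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:fool}, the $2^n$ maps $v_w$ have distinct leaves in any $\lang$-closed tree rooted in $\gamma_V$. The rest follows from $N(\gamma,\lang)\leq2^n$ and Theorem \ref{thm:law}.
\end{proof}

The extreme case is that of information which leaves a single possibility open. Here we can compute the depth exactly, and also see the effect of enlarging the language.

\begin{corollary}\label{cor:coins}
Let $n\geq2$, $V=\{(1,\dots,1)\}$, $\gamma=\gamma_V$ and $\f=p_1\wedge\dots\wedge p_n$. Then $\gamma\vdash_n\f$, and the following hold.
\begin{enumerate}[(a)]
\item If $\lang=\{p_1,\dots,p_n\}$, then $s(\gamma,\{\f\})=2^n-1$. Every DBM-sequence based on $\gamma$ has $B_k(\f)=0$ for all $k<2^n-1$.
\item If $\lang$ has $r$ further variables, $1\leq r\leq n$, then $s(\gamma,\{\f\})=r+2^{n-r}$.
\end{enumerate}
\end{corollary}
\begin{proof}
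Let $T$ be the tree which branches on $p_1,\dots,p_n$ in turn. Its first leaf derives $\f$ and all the others are refuted, so $\gamma\vdash_n\f$. The only profile is $\f$, which decides each $p_i$. By Lemma \ref{lem:fool}, $N(\gamma,\{\f\})=2^n$ in either language.

(a) We have $D(2^n,1)=2^n-1$. For the upper bound, apply Lemma \ref{lem:chain} to $T$ and to the shape of depth $2^n-1$ in which every right child is a leaf. All leaves but the first are refuted. The unique model therefore satisfies the first leaf and its ancestors, so the tree is safe.

Any safe tree has exactly one unrefuted leaf. If this derives $\f$ the tree is coherent, and otherwise $B(\f)=0$. This proves the second claim.

(b) Let $k=D(2^n,2^r)=r+2^{n-r}-1$, and note that $k\geq2$. By Theorem \ref{thm:law} it suffices to exclude a safe coherent tree of depth $k$. For such a tree, pruned as in \eqref{eq:count}, both ends of \eqref{eq:count} equal $2^n$. So it has exactly $2^n$ leaves, and both its nodes of depth $1$ are internal. These nodes are satisfiable, and hence at least two leaves are.

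For each $b\notin V$ choose a world $w$ extending $b$. By Lemma \ref{lem:fool}, the leaves of these $2^n-1$ maps $v_w$ are distinct, and none is the leaf of a model of $\gamma$. This makes at least $2^n+1$ leaves, a contradiction.
\end{proof}

\begin{example}
Take $n=10$. The sentence $\f$ follows from $\gamma$ at depth $10$, but an agent who avoids deep contradictions has belief $0$ in it until depth $1023$. Let her also consider the outcomes of ten coin tosses, which are mentioned neither in $\gamma$ nor in $\f$. She can then establish $\f$ in every case at depth $11$.
\end{example}

\begin{remark}
No formula in $N$ and $M$ alone can be more precise than Theorem \ref{thm:law}. For $\gamma=*$ and $\Pi=\lang=\{p_1,\dots,p_n\}$ we have $N=M=2^n$ and $s=n$. Corollary \ref{cor:coins}(b), with $r=n$, has the same $N$ and $M$, and $s=n+1$.
\end{remark}

The depth $s$ concerns a guarantee for all mass functions, and a particular one may give good values earlier. We now determine how good they can be, in terms of the error
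\[
\|B-P\|=\sup_{\f\in\SL}|B(\f)-P(\f)|.
\]
Say that $w\in W$ is \emph{resolved} in a tree if its leaf derives $a_w$. An unrefuted leaf $\alpha$ which derives $a_w$ must be the leaf of $w$, since otherwise $a_w\vdash_0\neg\alpha$. A safe tree is $\lang$-closed exactly when all the models are resolved.

\begin{lemma}\label{lem:error}
Let $P$ be a probability with $P(W)=1$, and let $X$ be the set of unresolved models in a tree. Every mass function on the tree has $\|B-P\|\geq P(X)$, and equality holds for $m(\alpha)=P(\alpha)$.
\end{lemma}
\begin{proof}
For $m(\alpha)=P(\alpha)$ we have $P(\f)-P(X)\leq B(\f)\leq P(\f)$, because the leaf of a resolved model decides every sentence.

For the lower bound assume $X\neq\emptyset$. Let $a'_w$ be $a_w$ preceded by an even number of negations, larger than the length of any leaf. Let $\f=\bigvee_{w\in X}a'_w$, so that $P(\f)=P(X)$. If $\alpha$ is an unrefuted leaf, then $u_\alpha(a'_w)\neq1$ for all $w\in X$. Restrict $u_\alpha$ to the subsentences of $\alpha$ and of the $a'_w$. None of the disjunctions in $\f$ is among these, so Lemma \ref{lem:state}(a) gives a state in which $\alpha$ has value $1$ and $\f$ does not. Hence $\alpha\nvdash_0\f$, and $B(\f)=0$.
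\end{proof}

\begin{theorem}\label{thm:error}
Let $P$ be a probability with support $W=\{w_1,\dots,w_M\}$, where $P(w_1)\geq\dots\geq P(w_M)>0$. The least value of $\|B_k-P\|$ over all DBM-sequences based on $\gamma$ is $0$ if $k\geq s(\gamma,\lang)$, and otherwise it is
\[
\sum_{i=\min(2^k,M)}^{M}P(w_i).
\]
\end{theorem}
\begin{proof}
The first case follows from Proposition \ref{prop:coherent}. Let $k<s(\gamma,\lang)$ and $K=\min(2^k,M)$. Some model is unresolved in $T_k$, and a resolved model shares its leaf with no other. So at most $K-1$ models are resolved, and Lemma \ref{lem:error} gives the lower bound.

Conversely, take a shape $U$ with $K$ leaves and depth at most $k$, and let $\chi_i=a_{w_1}\vee\dots\vee a_{w_i}$ for $i<K$. By (S2), $w_j$ satisfies leaf $j$ of $U[\chi]$ for each $j\leq K$, so the tree is safe. By (S1), $w_1,\dots,w_{K-1}$ are resolved. Now apply Lemma \ref{lem:error} again.
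\end{proof}

Thus the best error falls to at most $P(w_M)$ by depth $\lceil\log_2M\rceil$. It then makes no progress until depth $s(\gamma,\lang)$, when it drops to zero. The cost of safety is greatest for the agent whose information leaves fewest possibilities open.

\section{When analytic sequences converge}\label{sec:analytic}

Let now $\gamma$ be a satisfiable sentence, $\lang$ its set of variables, and $P_\gamma$ the uniform probability on its models. We call a tree or a DBM-sequence \emph{analytic} if all its branching sentences belong to $S(\gamma)$. This is the restriction on branching used in \cite[Section 4]{BH}. The term also carries a maximality condition there, which we do not impose. We consider the following problem.

\medskip
\noindent$\mathrm{CONV}$ Problem

\noindent\textbf{INPUT}: A satisfiable sentence $\gamma$.

\noindent\textbf{PROBLEM}: Decide whether some analytic DBM-sequence based on $\gamma$ has $\lim_{k\to\infty}B_k(\f)=P_\gamma(\f)$ for all $\f\in\SL$.
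\medskip

If either safety or analyticity were dropped, the answer would always be positive: in the first case by branching on all the variables, and in the second by Theorem \ref{thm:law}. To see what happens when both are required, we use a criterion for conjunctive normal forms, whose clauses may be bracketed in any way. We identify a partial assignment with the set of literals it makes true. Call it \emph{stable} for $\gamma$ if every clause contains a true literal or at least two unassigned literals.

\begin{lemma}\label{lem:stable}
If $\tau$ is stable for a conjunctive normal form $\gamma$, then $\gamma,\tau\nvdash_0\bot$.
\end{lemma}
\begin{proof}
Give value $1$ to the conjunctions in $S(\gamma)$. Give a literal or a disjunction in $S(\gamma)$ value $1$ if it has a true literal or two occurrences of unassigned literals, value $0$ if all its literals are false, and value $\frac12$ otherwise. This is a state in which $\gamma$ and the literals of $\tau$ have value $1$. Apply Lemma \ref{lem:state}(a) and (b).
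\end{proof}

\begin{example}
Consider the sentence $\Lambda$ of Example \ref{ex:panel}. Every assignment to $\{z_1,z_2\}$, or to $\{z_3,z_4\}$, is stable. So neither truth value of a literal or of a half-clause is refuted. Since $\Lambda$ has only one model, branching on any of them creates a deep contradiction. All the other subsentences are already decided. Hence every analytic DBM-sequence has $B_k(z_1)=0$ for all $k$, although $P_\Lambda(z_1)=1$.
\end{example}

We will use $\Lambda$ as a lock, which the agent can open only by winning a game against chance, in the sense of \cite{Papa}. A \emph{game} is a conjunctive normal form $\Phi(x_1,Y_1,\dots,x_r,Y_r)$, where each $x_i$ is a variable and each $Y_i$ is a block of $q\geq1$ variables. We assume that $\Phi$ has at least one clause, and that no clause contains complementary literals. A \emph{strategy} $f$ chooses each $x_i$ as a function $f_i$ of $Y_1,\dots,Y_{i-1}$. The value $\val(\Phi)$ is the maximum, over strategies, of the fraction of assignments $y$ to the blocks such that $(f(y),y)$ satisfies $\Phi$.

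\begin{proposition}\label{prop:ip}
Fix $A\in\PSPACE$, $\varepsilon>0$ and $q\geq1$. There is a polynomial-time map from strings to games with blocks of size $q$, such that $\val(\Phi)=1$ for strings in $A$ and $\val(\Phi)\leq\varepsilon/2$ for the others.
\end{proposition}

This is a standard form of Shamir's theorem \cite{Shamir}, see also \cite{CFLS}. By that theorem $A$ has a public-coin interactive proof with perfect completeness and soundness error at most $\varepsilon/2$. One writes the verifier's final test as a conjunctive normal form, whose auxiliary variables are chosen by the prover at the end. The required alternation is obtained by inserting unused variables, which do not affect the value.

We now turn a game $\Phi$ into a sentence $\gamma_\Phi$. Its \emph{move variables} are the members of the blocks $Y_i$, and new variables $e_i^0,e_i^1$ for $1\leq i\leq r$. Writing $p\to p'$ for $\neg p\vee p'$, the \emph{constraints} are
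\[
e_i^0\to e_i^1,\qquad e_i^1\to e_i^0,\qquad e_{i+1}^0\to e_i^0\ \ (i<r),\qquad p\to e_i^0\ \ (p\in Y_i).
\]
The agent will play $x_i=b$ by branching on $e_i^b$. Since the two variables are equivalent, she will be able to branch safely on only one of them while the lock is shut.

Each clause of $\Phi$ gives a \emph{trigger}, namely the set of its literals with $x_i$ replaced by $e_i^1$ and $\neg x_i$ by $e_i^0$. Each singleton $\{\neg e_i^b\}$ is a trigger as well. Every trigger has two new variables, its \emph{flags}. The two flags of each $\{\neg e_i^b\}$ form a \emph{key}. All the flags which come from clauses of $\Phi$ form one more key, the \emph{main key}. Let $\gamma_\Phi$ be the conjunction of the following clauses:
\begin{enumerate}
\item[(C1)] the fifteen clauses of $\Lambda$;
\item[(C2)] $E\vee(\neg z_2\vee\neg z_3)$, where $E$ is a constraint or a flag;
\item[(C3)] $\bar\ell\vee g$, where $g$ is a flag and $\bar\ell$ is the complement of a literal $\ell$ in its trigger;
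\item[(C4)] $\big(\bigvee_{g\in K}\neg g\big)\vee z_j$, where $K$ is a key and $j\in\{1,4\}$.
\end{enumerate}
Suspending propagation by two extra literals, as in (C2), until a set of flags has been derived, is a device also found in \cite[Definition 5]{Lib}.

The models of $\gamma_\Phi$ are the worlds in which all the $z_j$, all the flags and all the constraints are true. In such a world, for some $0\leq h\leq r$, the $e_i^b$ are true exactly for $i\leq h$. The blocks $Y_1,\dots,Y_h$ are arbitrary, and the later ones are false. Inspection of (C1)--(C4) shows that \emph{every subsentence other than a literal of a move variable has the same value in all the models}.

A \emph{position} is a partial assignment $\sigma$ to the move variables which extends to a model. It \emph{raises} a flag if it makes some literal of the corresponding trigger true. By (C3), $\gamma_\Phi,\sigma$ derive every raised flag. The position is \emph{locked} if every key contains an unraised flag, and hence two of them. The empty position is locked.

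\begin{lemma}\label{lem:locked}
Let $\sigma$ be a locked position. Then $\gamma_\Phi,\sigma\nvdash_0z_1$. Moreover, if $\gamma_\Phi,\sigma$ do not decide $\beta\in S(\gamma_\Phi)$, then neither $\gamma_\Phi,\sigma,\beta$ nor $\gamma_\Phi,\sigma,\neg\beta$ is refuted.
\end{lemma}
\begin{proof}
Every model extending $\sigma$ is stable. We claim that so are the extensions of $\sigma$ of the following two kinds.
\begin{enumerate}
\item[(A)] Make the raised flags true, and assign arbitrary values either to $z_1,z_2$ or to $z_3,z_4$.
\item[(B)] Assign arbitrary values to any further move variables, and make $z_1,z_4$ true. Make all flags true, except that a flag may be made false if all the literals of its trigger are false.
\end{enumerate}
In (A), each clause (C1) has an unassigned half. In (C2), one of $z_2,z_3$ is unassigned, and $E$ has a true or unassigned literal because $\sigma$ extends to a model. In (C3), either $g$ is true, or $g$ is unassigned and $\bar\ell$ is not false. Each clause (C4) has two unassigned flags. In (B), the clauses (C1) and (C2) contain both the unassigned variables $z_2,z_3$, and the clauses (C3) and (C4) are satisfied. This proves the claim.

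Taking (A) with $z_1$ false, Lemma \ref{lem:stable} gives $\gamma_\Phi,\sigma\nvdash_0z_1$. By the same lemma, it remains to find for each undecided $\beta$ a stable extension of $\sigma$ which derives $\beta$, and one which derives $\neg\beta$. Clauses and conjunctions of clauses are decided, so the following cases are exhaustive.
\begin{itemize}
\item $\beta$ is a literal of some $z_j$, or a half of a clause (C1). Both values are obtained by (A).
\item $\beta$ is $\neg z_2\vee\neg z_3$. A model makes it false, and (A) can make it true.
\item $\beta$ is a literal of a move variable. This variable is unassigned in $\sigma$, and both values are obtained by (B).
\item $\beta$ is a constraint. A model makes it true. Neither of its literals is true under $\sigma$, so (B) can make it false.
\item $\beta$ is a literal of a flag, or a disjunction of negated flags. Being undecided, it contains an unraised flag $g$. A model gives $\beta$ one value. The other is obtained by (B), making false both $g$ and all the literals of its trigger. This is possible because none of those literals is true under $\sigma$, and no two are complementary.\qedhere
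\end{itemize}
\end{proof}

\begin{theorem}\label{thm:gap}
Fix $0<\varepsilon<1$. Given a satisfiable conjunctive normal form $\gamma$, it is $\PSPACE$-hard to distinguish between the following cases:
\begin{enumerate}[(i)]
\item some DBM-sequence based on $\gamma$, which branches only on variables, has $B_k=P_\gamma$ for all $k\geq|\lang|$;
\item every analytic DBM-sequence based on $\gamma$ has $\|B_k-P_\gamma\|\geq1-\varepsilon$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $q$ with $2^{1-q}\leq\varepsilon/2$. Let $\Phi$ be given by Proposition \ref{prop:ip}, and let $\gamma=\gamma_\Phi$, which is computable in polynomial time.

\emph{Suppose that $\val(\Phi)=1$}, with winning strategy $f$. We build a tree in rounds. In round $i$, branch on $e_i^b$, where $b$ is the value of $f_i$ on the blocks already assigned. Stop at the negative child. Below the positive child, branch on all the variables of $Y_i$ and go to the next round. All these nodes are satisfiable, by the description of the models. At a node where we stop, the key of $\{\neg e_i^b\}$ is raised. After round $r$ the main key is raised, since $f$ wins. So by (C3) and (C4) every leaf reached so far derives $z_1$ and $z_4$.

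Branch each of these leaves on $z_2$. The negative child is refuted by the two clauses $(\neg z_1\vee z_2)\vee(\pm z_3\vee\neg z_4)$. The positive child is satisfiable, and derives $z_3$ by the clause $(\neg z_1\vee\neg z_2)\vee(z_3\vee\neg z_4)$. By (C2) it then derives all the flags and all the constraints.

Now branch on the remaining move variables, in any order. At each resulting node, follow the constraints forward from the move variables assumed true. If this reaches a variable assumed false, the node is refuted. Otherwise it is satisfied by the model in which the true move variables are exactly those reached. So the tree is safe and $\lang$-closed, and its depth is at most $|\lang|$. Proposition \ref{prop:coherent}(b) gives (i).

\emph{Suppose that $\val(\Phi)\leq\varepsilon/2$}, and let $T$ be any safe analytic tree. For an assignment $y=(y_1,\dots,y_r)$ to the blocks, let $w_y$ be the model which extends $y$ and makes all the $e_i^b$ true. We extract a strategy from $T$. Given $y_1,\dots,y_{i-1}$, put
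\[
y'=(y_1,\dots,y_{i-1},0,\dots,0).
\]
On the branch of $w_{y'}$, find the first node which is branched on a literal of $e_i^0$ or $e_i^1$. Let $f_i(y_1,\dots,y_{i-1})$ be the superscript of that variable, or $0$ if there is no such node. We claim that \emph{if $w_y$ is resolved, then $(f(y),y)$ satisfies $\Phi$}.

Follow the branch of $w_y$. Suppose that the current node is interderivable with $\gamma,\sigma$ for a locked position $\sigma\subseteq w_y$, as the root is. By Lemma \ref{lem:locked} it does not derive $z_1$. Since $w_y$ is resolved, it is not a leaf, and so it is branched on some $\beta$. If it decides $\beta$, the next node is interderivable with it. Otherwise neither child is refuted, by Lemma \ref{lem:locked}, and so both are satisfiable, by safety. Then $\beta$ is a literal of a move variable, and the next node corresponds to $\sigma$ extended to that variable. It follows that we reach a first position $\sigma^*\subseteq w_y$ which is not locked. No $e_i^b$ is false in $w_y$, so $\sigma^*$ raises all the flags of the main key.

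Suppose that $\sigma^*$ makes $e_i^b$ true. Let $\alpha$ be the node whose branching assigned this variable, and $\sigma$ the position at $\alpha$. As we have just seen, $\alpha\wedge\neg e_i^b$ is satisfiable. By the constraints, $\sigma$ therefore makes no variable of $Y_i,\dots,Y_r$ true. For the same reason, no proper ancestor of $\alpha$ is branched on a literal of $e_i^0$ or $e_i^1$. The first fact shows that $w_{y'}$ extends $\sigma$, so that its branch passes through $\alpha$. The second then shows that $f_i(y_1,\dots,y_{i-1})=b$.

The trigger of each clause of $\Phi$ has a literal which is true under $\sigma^*$. By the previous paragraph, the corresponding literal of the clause is true under $(f(y),y)$. This proves the claim.

So at most $\val(\Phi)\,2^{qr}$ of the $2^{qr}$ models $w_y$ are resolved. The number of other models is $\sum_{h<r}2^{qh}\leq2^{1-q}\,2^{qr}$. Hence the resolved models have $P_\gamma$-probability at most $\val(\Phi)+2^{1-q}\leq\varepsilon$. Lemma \ref{lem:error}, applied to each $T_k$, gives (ii).
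\end{proof}

\begin{theorem}\label{thm:pspace}
The problem $\mathrm{CONV}$ is $\PSPACE$-complete.
\end{theorem}
\begin{proof}
The answer is positive exactly when there is a safe, analytic, $\lang$-closed tree. Indeed, such a tree gives convergence by Proposition \ref{prop:coherent}(b). Conversely, convergence implies that for large $k$ we have $B_k(a_w)>0$ for all $w\in W$. Then all the models are resolved in $T_k$. Such a tree exists in case (i) of Theorem \ref{thm:gap} and not in case (ii), which proves hardness.

For membership, suppose that a node of such a tree is branched on a sentence which it decides. One of its children is interderivable with it, and we may replace the branchings below the node by those below that child. This preserves safety, analyticity and closure. So we may assume that no sentence is used twice on a branch, and that the depth is at most $|S(\gamma)|$. A depth-first search through the choices of branching sentences now runs in polynomial space, as do the tests for satisfiability and for $\vdash_0$ \cite{DFG} at each node.
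\end{proof}

\begin{remark}
The same proofs apply if only variables may be used for branching. For clauses without repeated literals, a node is then refuted exactly when unit propagation finds a conflict. Indeed, propagation steps are $\vdash_0$ inferences, and a fixed point without conflict is stable. So it is $\PSPACE$-complete to decide whether the models of a conjunctive normal form can be enumerated by a search tree, with a dynamic choice of variables, in which unit propagation detects every unsatisfiable node.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For an agent who starts from a single satisfiable piece of information, excluding deep contradictions has three effects:
\begin{itemize}
\item[i)] with arbitrary branching, a probability can always be reached, but the depth required is governed by the number of cases per model, and may be exponential in the depth of the corresponding deduction;
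\item[ii)] that depth depends on the language, and irrelevant variables may reduce it exponentially;
\item[iii)] with analytic branching, the uniform probability on the models may be out of reach, and deciding whether it is so is PSPACE-complete.
\end{itemize}

The trees of a forest are grown independently of each other. So, with arbitrary branching and several satisfiable pieces of initial information, the least depth of a closed forest without deep contradictions is the largest of the depths $s(\gamma,\Pi)$ of its roots. Our complexity results leave the depth unbounded, and do not concern the fixed-depth problems of \cite{BH}.

Two questions are left for future work. Theorem \ref{thm:law} expresses the depth in terms of $N(\gamma,\Pi)$, and we have not determined the complexity of computing this number. One may also relax safety, by asking only that each impossible case be refutable at some fixed depth $j$. The agent would then sometimes have to redistribute mass, as envisaged in \cite{BH}. It would be useful to know how much redistribution is needed to avoid the costs found here.

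\end{document}
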